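\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\A}{\mathbf A}
\newcommand{\D}{\mathbf D}
\newcommand{\M}{\mathbf M}
\newcommand{\bH}{\mathbf H}
\newcommand{\bS}{\mathbf S}
\newcommand{\x}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\zero}{\mathbf 0}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf Hessian Orderings of Elliptical Distributions\\ with Finite Mean and Infinite Variance}
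\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract}\;
Let $\X$ and $\Y$ be elliptical vectors in dimension $n\ge2$ with positive definite dispersion matrices and a common generating variate $R$, where $0<E(R)<\infty$. When $E(R^2)<\infty$, the directionally convex, componentwise convex and copositive orders between them have known matrix characterizations. We prove that each of these characterizations is valid if and only if
$$\liminf_{t\to\infty}\ tE[R;R>t]\big/E[R^2;R\le t]=0,$$
by constructing counterexamples for every other $R$. For Student distributions with $\nu>1$ degrees of freedom the condition reads $\nu\ge2$. For Student and stable distributions of index $1<\nu<2$ we show that the orders are decided by homogeneous test functions. For bivariate pairs of this kind whose dispersion matrices have proportional diagonals, we obtain explicit necessary and sufficient conditions for the first two orders. The extremal test functions are built from Burkholder's function.

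\section{Introduction}

A Hessian order compares two random vectors through the functions whose Hessian matrices lie in a given closed convex cone $\cC$. The convex, directionally convex and componentwise convex orders are of this type. Extending the work of M\"uller (2001), Arlotto and Scarsini (2009) showed that two normal vectors are ordered exactly when
\begin{equation}\label{crit}
\bmu^x=\bmu^y\quad\text{and}\quad\Sig^y-\Sig^x\in\cC^*,
\end{equation}
where $\cC^*$ is the dual cone. For elliptical vectors with a common generator, Pan et al.\ (2016) obtained this criterion for the convex order. Yin (2019, Theorems 3.6, 3.9 and 3.11) obtained it for the directionally convex, componentwise convex, completely positive and copositive orders. The directionally convex order was also studied by Ansari and R\"uschendorf (2021), and extensions to mixtures and skew families are due to Pu et al.\ (2021) and Yin (2023).

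The generator does not appear in \eqref{crit}, and the criterion makes sense for heavy-tailed laws. Its necessity, however, is proved in Yin (2019) with test functions such as $x_ix_j$, under the convention that all expectations exist. For the convex order a first moment is enough, because $|\ba'\x|$ can replace $(\ba'\x)^2$; see Gu\'eant (2026, Remark 3). For the directionally convex, componentwise convex and copositive orders we know of no earlier proof of necessity, and no counterexample, when the variance is infinite. Convex and supermodular orders without a finite mean are studied by C\^ot\'e and Wang (2025); here the mean is always finite.

We determine exactly how far the criterion extends. Let the dispersion matrices be positive definite, let $n\ge2$, and let the generating variate satisfy $0<E(R)<\infty$. Consider any cone $\cC$ between the completely positive matrices and the matrices with nonnegative diagonal. We prove that \eqref{crit} characterizes the order if and only if either $\cC$ is generated by matrices of rank one, or
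\begin{equation}\label{T}
\liminf_{t\to\infty}\frac{t\,E[R;R>t]}{E[R^2;R\le t]}=0.\tag{T}
\end{equation}
Condition \eqref{T} holds for some laws with no moment of order above one, and it fails for the Student laws with $1<\nu<2$. When it fails, a strict increase of all diagonal entries of the dispersion matrix permits every sufficiently small change of the other entries, even in the componentwise convex order.

The failure can be large. Let $\X$ be a centered bivariate Student vector with correlation parameter $\rho$. For $\nu\ge2$ we have $\X\le_{ccx}2\X$ only when $\rho=0$. For $1<\nu<2$ this relation holds exactly when $|\rho|\le\rho_\nu$, where $\rho_\nu$ solves an explicit equation, $\rho_{3/2}\approx0.55$, and $\rho_\nu\to1$ as $\nu\downarrow1$.

Section 2 fixes the definitions and collects the estimates we need. Section 3 contains the counterexamples, the exact range of \eqref{crit}, and the criteria for Student and stable laws. Section 4 gives applications and examples. Three technical proofs are placed in the appendices.

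\section{Preliminaries}

Vectors and matrices are printed in bold, and $n\ge2$. We write $|\x|$ for the Euclidean norm, $\|\A\|$ for the Frobenius norm, $\mathbf e_i$ for the unit vectors, $\bH_f$ for the Hessian of $f$, and $f^\pm$ for its positive and negative parts. We put
$$Q_r=[-r,r]^n,\qquad N_f(r)=\max_{Q_r}|f|.$$
Monotonicity is meant in the weak sense unless it is called strict.

\subsection{Stochastic orders}

Let $\cC_{cx}$, $\cC_{dcx}$ and $\cC_{ccx}$ be the cones of symmetric matrices that are positive semidefinite, have nonnegative entries, and have nonnegative diagonal, respectively. The completely positive cone $\cC_{cp}$ is generated by the matrices $\ba\ba'$ with $\ba\ge\zero$. The copositive cone is $\cC_{cop}=\cC_{cp}^*$, where $\cC^*$ denotes the set of symmetric $\D$ with $\tr(\A\D)\ge0$ for all $\A\in\cC$.

A closed convex cone $\cC$ is called \emph{admissible} if $\cC_{cp}\subset\cC\subset\cC_{ccx}$. All five cones above are admissible. We say that $\cC$ is \emph{rank-one generated} if it is the closed convex cone generated by the matrices $\ba\ba'$ that it contains.

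Let $\cF_\cC$ be the class of continuous $f:\R^n\to\R$ whose distributional Hessian takes values in $\cC$. This means that $\int f\bH_\psi\in\cC$ for all nonnegative $\psi\in C_c^\infty$. The class is a convex cone, and it is stable under translations, the substitutions $\x\mapsto t\x$ with $t\in\R$, mollification and locally uniform limits. For $\cC_{cx}$, $\cC_{dcx}$ and $\cC_{ccx}$ it consists of the convex, directionally convex and componentwise convex functions. If $\cC$ is admissible, all members of $\cF_\cC$ are componentwise convex.

We write $\X\le_\cC\Y$ if $E[f(\X)]\le E[f(\Y)]$ for all $f\in\cF_\cC$ for which both sides exist in $[-\infty,\infty]$. The five cones give the orders $\le_{cx}$, $\le_{dcx}$, $\le_{ccx}$, $\le_{cp}$ and $\le_{cop}$.

\begin{remark}
Our results are unchanged if only smooth test functions with finite expectations are allowed. We always establish an order for the full class. When we draw conclusions from an order, we use only integrable test functions, and these can be mollified.
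\end{remark}

The first lemma records two standard bounds.

\begin{lemma}\label{cc}
Let $f$ be componentwise convex and let $r>0$.

(i) The Lipschitz constant $L_f(r)$ of $f$ on $Q_r$ is at most $2\sqrt n\,N_f(2r)/r$.

(ii) Let $\U$ be uniform on the unit sphere and let $\Sig$ be positive definite. There are $c,C>0$, depending only on $\Sig$, such that
$$N_f(cr)\le C\{|f(\zero)|+E[f^+(r\Sig^{1/2}\U)]\}.$$
\end{lemma}

\begin{proof}
(i) A convex function bounded in absolute value by $N$ on $[-2r,2r]$ has slopes of size at most $2N/r$ on $[-r,r]$. Apply this in each coordinate.

(ii) By scaling take $r=1$. Choose $c$ so that $Q_c$ lies in the open ellipsoid $\{\x'\Sig^{-1}\x<1\}$. The Poisson kernel of the ellipsoid is bounded for poles in $Q_c$, and $\Sig^{1/2}\U$ has a positive continuous density on its boundary. Since $f^+$ is componentwise convex, it is subharmonic. Hence $\max_{Q_c}f^+\le CE[f^+(\Sig^{1/2}\U)]$. For the lower bound, $f(\zero)$ is at most the average of $f$ over the points $(\pm x_1,\dots,\pm x_n)$. Thus $f(\x)\ge2^nf(\zero)-2^n\max_{Q_c}f^+$ on $Q_c$.
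\end{proof}

The next lemma continues a quadratic test function with linear growth.

\begin{lemma}\label{flat}
Let $\cC$ be admissible, let $\A$ be an interior point of $\cC$, and let $r_0>0$. There is a smooth Lipschitz function $f\in\cF_\cC$ with $f(\x)=\frac12\x'\A\x$ for $|\x|\le r_0$.
\end{lemma}

\begin{proof}
By scaling take $r_0=1$. Put
\begin{equation}\label{A0}
\mathcal A=\{\mathbf e_i\}\cup\{\mathbf e_i+\mathbf e_j:i<j\},\qquad\A_0=\sum_{\ba\in\mathcal A}\ba\ba'.
\end{equation}
The matrices $\ba\ba'$, $\ba\in\mathcal A$, form a basis of the symmetric matrices. So $\A_0$ is interior to $\cC_{cp}$, and the segment from $\A_0$ to $\A$ is a compact subset of the interior of $\cC$.

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\delta<1$ take a smooth convex Lipschitz $\psi$ with $\psi(t)=t^2/2$ for $|t|\le2e^{1/\delta}$, and set
$$f(\x)=\sum_{\ba\in\mathcal A}\psi(\ba'\x)+\tfrac12\chi(\delta\log|\x|)\,\x'(\A-\A_0)\x .$$
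For $|\x|\ge e^{1/\delta}$ the Hessian lies in $\cC_{cp}$. Elsewhere it equals $\A_0+\chi(\delta\log|\x|)(\A-\A_0)+O(\delta)$, uniformly in $\x$, and this lies in $\cC$ for small $\delta$.
\end{proof}

\subsection{Elliptical distributions and their tails}

We write $\X\sim E_n(\bmu,\Sig,\phi)$ if $\X$ has the law of $\bmu+R\Sig^{1/2}\U$. Here $\U$ is uniform on the unit sphere, and the generating variate $R\ge0$ is independent of $\U$ and has a law determined by the characteristic generator $\phi$; see Fang et al.\ (1990). The following assumptions are in force from now on:
\begin{equation}\label{stand}
\begin{gathered}
\X\sim E_n(\bmu^x,\Sig^x,\phi),\qquad\Y\sim E_n(\bmu^y,\Sig^y,\phi),\\
\Sig^x\text{ and }\Sig^y\text{ are positive definite},\qquad0<E(R)<\infty .
\end{gathered}
\end{equation}
We put $\D=\Sig^y-\Sig^x$. Since $\pm x_i\in\cF_\cC$, each of our orders forces $\bmu^x=\bmu^y$. In the proofs we translate this common mean to $\zero$.

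The next lemma is the only way in which the failure of \eqref{T} is used.

\begin{lemma}\label{tail}
Suppose that \eqref{T} fails.

(i) There is $\eta\in(0,1)$ such that, for all $s\ge1$ and all increasing $L:[0,\infty)\to[0,\infty)$,
$$E[RL(sR)]\le\eta^{-1}s^{1-\eta}E[RL(R)].$$

(ii) If $f$ is componentwise convex, $\Sig$ is positive definite and $E[f^+(R\Sig^{1/2}\U)]<\infty$, then
\begin{equation}\label{growth}
E[N_f(aR+a)]<\infty\quad\text{for all }a>0 .
\end{equation}
\end{lemma}

\begin{proof}
(i) Let $T(t)=E[R;R>t]$ and
\begin{equation}\label{K}
K(t)=\int_0^tT(u)\,du=E[\min(R^2,tR)]=E[R^2;R\le t]+tT(t).
\end{equation}
Since \eqref{T} fails, $tT(t)/K(t)$ is bounded away from zero on some interval $[t_0,\infty)$. On $(0,t_0]$ it is at least $T(t_0)/E(R)>0$. So there is $\eta\in(0,1)$ with $\eta K(t)\le tT(t)\le K(t)$ for all $t>0$. It follows that $K(t)/t^\eta$ is increasing, and
$$T(t/s)\le\frac st K(t/s)\le s^{1-\eta}\frac{K(t)}t\le\eta^{-1}s^{1-\eta}T(t).$$
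This is the claim for the indicator of $(t,\infty)$. Taking limits gives it for the indicator of every half-line, and integration over the level sets of $L$ gives the general case.

(ii) By Lemma \ref{cc}, $E[N_f(cR)]$ and then $E[RL_f(cR/2)]$ are finite. By (i), $E[RL_f(aR)]<\infty$ for all $a$. It remains to note that $N_f(r)\le|f(\zero)|+\sqrt n\,rL_f(r)$ and $N_f(aR+a)\le N_f(2aR)+N_f(2a)$.
\end{proof}

Let $\mathbf Z$ be standard normal. The centered Student vector with $\nu$ degrees of freedom is $(\nu/(2G))^{1/2}\Sig^{1/2}\mathbf Z$, where $G$ is an independent gamma variable with shape $\nu/2$ and scale $1$. For $\nu<2$, the elliptical stable vector of index $\nu$ has $\phi(u)=\exp(-u^{\nu/2})$. When centered it is $(2\xi)^{1/2}\Sig^{1/2}\mathbf Z$, where $\xi>0$ is independent of $\mathbf Z$ and $E[e^{-u\xi}]=\exp(-u^{\nu/2})$. In both cases $t^\nu P(R>t)$ has a positive finite limit. For $1<\nu<2$ the ratio in \eqref{T} therefore tends to $(2-\nu)/(\nu-1)$, and \eqref{T} fails.

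The following factorization is a routine consequence of Malmst\'en's formula, and we claim no novelty for it.

\begin{lemma}\label{mix}
For $1<\nu<2$ there is a positive variable $W$, independent of $\xi$, such that $G$ has the law of $W/\xi$. Thus a centered Student vector is a scale mixture of stable vectors of the same index, with a mixing law that does not depend on $\Sig$.
\end{lemma}

\noindent{\bf Proof}\; See Appendix 1.

\subsection{An identity and a decay estimate}

Let $\V$ be uniform in the unit ball. For smooth $f$ put
$$\M_f(r,\Sig)=r^2E[\bH_f(r\Sig^{1/2}\V)].$$
The next identity is Lemma 2.5 of Yin (2019) for a constant generating variate. We include a short proof, which shows that no growth condition is needed in this case.

\begin{lemma}\label{ident}
For smooth $f$ and $r\ge0$,
$$E[f(r(\Sig^y)^{1/2}\U)]-E[f(r(\Sig^x)^{1/2}\U)]=\frac1{2n}\int_0^1\tr\{\D\M_f(r,\Sig^x+s\D)\}\,ds .$$
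\end{lemma}

\begin{proof}
Let $\mathbf B=(\Sig^x+s\D)^{1/2}$, so that its derivative in $s$ satisfies $\mathbf B\dot{\mathbf B}+\dot{\mathbf B}\mathbf B=\D$. By the divergence theorem,
$$\frac d{ds}E[f(r\mathbf B\U)]=rE[\U'\dot{\mathbf B}\nabla f(r\mathbf B\U)]=\frac{r^2}nE[\tr\{\dot{\mathbf B}\bH_f(r\mathbf B\V)\mathbf B\}].$$
The last trace equals $\frac12\tr\{\D\bH_f(r\mathbf B\V)\}$.
\end{proof}

\begin{corollary}\label{suff}
Condition \eqref{crit} implies $\X\le_\cC\Y$.
\end{corollary}

\begin{proof}
For $f\in\cF_\cC$, Lemma \ref{ident} and mollification give the inequality conditionally on $R=r$. Integrate in $r$.
\end{proof}

Call a matrix $\bS\in\cC^*$ \emph{regularizing} if it is positive definite, or if the face $\{\A\in\cC:\tr(\bS\A)=0\}$ is a ray spanned by a matrix of rank at least two. For smooth $f$ put
$$\Lambda_f(r)=\max_{\x\in Q_r}|\nabla f(\x)-\nabla f(\zero)|.$$
The following estimate is obtained by the compactness method of elliptic regularity theory, as used for instance in Evans (1986).

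\begin{lemma}\label{decay}
Let $\cC$ be admissible and let $\bS$ be regularizing. There is a constant $C_0$, and for each $\theta\in(0,1/4]$ a constant $C_\theta$, such that for all smooth $f\in\cF_\cC$ and all $r>0$,
$$\Lambda_f(\theta r)\le C_0\,\theta\,\Lambda_f(r)+C_\theta\,r^{1-n}\int_{Q_r}\tr(\bS\bH_f)\,d\x .$$
The constant $C_0$ does not depend on $\theta$.
\end{lemma}

\noindent{\bf Proof}\; See Appendix 2.

\section{Main results}

We begin with the construction that supplies the counterexamples. It applies to every generator for which \eqref{T} fails. No density or regular variation is assumed.

\begin{theorem}\label{open}
Assume \eqref{stand} and suppose that \eqref{T} fails. Let $\cC$ be admissible, and let $\bS$ be a regularizing matrix such that $\Sig^x+\bS$ is positive definite. Then there is $\delta>0$ such that $\X\le_\cC\Y$ whenever $\bmu^y=\bmu^x$ and $\|\Sig^y-\Sig^x-\bS\|\le\delta$.
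\end{theorem}

\begin{proof}
Choose $\delta_0>0$ so that the compact set
$$\mathcal K=\{\Sig^x+s\mathbf E:\ 0\le s\le1,\ \mathbf E=\mathbf E',\ \|\mathbf E-\bS\|\le\delta_0\}$$
consists of positive definite matrices. Choose $c\in(0,1)$ so that $Q_c\subset\{\x'\Sig^{-1}\x\le1\}\subset Q_{1/c}$ for all $\Sig\in\mathcal K$. The constants below do not depend on $f$ or on $\Sig\in\mathcal K$.

Let $f\in\cF_\cC$ be such that both expectations exist. If $E[f^+(\Y)]=\infty$ there is nothing to prove. Otherwise \eqref{growth} holds by Lemma \ref{tail}. A mollification of $f$ with radius at most $1$ is bounded by $N_f(r+1)$ on $Q_r$. By dominated convergence we may therefore assume that $f$ is smooth and satisfies \eqref{growth}. Lemma \ref{cc}(i) then shows that
$$I(a):=E[R\Lambda_f(aR)]<\infty\quad\text{for all }a>0 .$$

The divergence theorem gives
$$\M_f(r,\Sig)=nr\,E[\{\nabla f(r\Sig^{1/2}\U)-\nabla f(\zero)\}\U']\,\Sig^{-1/2}.$$
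Also $\tr(\bS\bH_f)\ge0$ everywhere. Hence, for some constant $C_1$,
\begin{align}
\|\M_f(r,\Sig)\|&\le C_1r\Lambda_f(r/c),\label{up}\\
(cr)^{1-n}r\int_{Q_{cr}}\tr(\bS\bH_f)\,d\x&\le C_1\tr\{\bS\M_f(r,\Sig)\}.\label{low}
\end{align}
Put $J=E[\tr\{\bS\M_f(R,\Sig)\}]$. Apply Lemma \ref{decay} with radius $cR$, multiply by $R$ and take expectations. By \eqref{low} and Lemma \ref{tail}(i),
$$I(\theta c)\le C_0\theta I(c)+C_\theta C_1J\le C_0\eta^{-1}\theta^\eta I(\theta c)+C_\theta C_1J .$$
Fix $\theta$ so small that $C_0\eta^{-1}\theta^\eta\le1/2$. Since $I(\theta c)$ is finite, we get $I(\theta c)\le2C_\theta C_1J$. A second use of Lemma \ref{tail}(i) bounds $I(1/c)$ by a constant multiple of $I(\theta c)$. Together with \eqref{up} this yields
\begin{equation}\label{key}
E\|\M_f(R,\Sig)\|\le C_2\,E[\tr\{\bS\M_f(R,\Sig)\}],\qquad\Sig\in\mathcal K .
\end{equation}

Let $\delta=\min(\delta_0,1/C_2)$. If $\|\D-\bS\|\le\delta$, then \eqref{key} gives $E[\tr\{\D\M_f(R,\Sig)\}]\ge0$ for all $\Sig\in\mathcal K$. Integrate Lemma \ref{ident} with respect to the law of $R$. Fubini's theorem applies by \eqref{up}, and we obtain $E[f(\X)]\le E[f(\Y)]$.
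\end{proof}

The next theorem gives the exact range of the criterion of Arlotto and Scarsini (2009) and Yin (2019) among admissible cones and generators with a finite mean.

\begin{theorem}\label{main}
Let $\cC$ be admissible. Fix $\X\sim E_n(\bmu^x,\Sig^x,\phi)$ with $\Sig^x$ positive definite and $0<E(R)<\infty$. The following are equivalent.

(1) For every $\Y$ as in \eqref{stand}, $\X\le_\cC\Y$ holds if and only if $\bmu^x=\bmu^y$ and $\Sig^y-\Sig^x\in\cC^*$.

(2) The cone $\cC$ is rank-one generated, or $R$ satisfies \eqref{T}.
\end{theorem}

\begin{proof}
(2)$\Rightarrow$(1). By Corollary \ref{suff} we only have to show that $\X\le_\cC\Y$ implies $\D\in\cC^*$.

If $\ba\ba'\in\cC$, then $|\ba'\x|$ belongs to $\cF_\cC$. Since $E|\ba'\X|=E(R)E|U_1|(\ba'\Sig^x\ba)^{1/2}$, the order gives $\ba'\D\ba\ge0$. This settles the rank-one generated case.

Now assume \eqref{T}, and let $\A$ be interior to $\cC$. Let $r_0$ be an upper bound for $|(\Sig^x)^{1/2}\U|$ and $|(\Sig^y)^{1/2}\U|$. Take $f$ from Lemma \ref{flat}, with Lipschitz constant $L$, and put $f_t(\x)=t^2f(\x/t)$. On $\{R\le t\}$ we have $f_t(\X)=\frac12\X'\A\X$, and on $\{R>t\}$ we have $|f_t(\X)|\le Lr_0tR$. The same holds for $\Y$. Therefore
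$$0\le E[f_t(\Y)]-E[f_t(\X)]\le\frac{\tr(\A\D)}{2n}E[R^2;R\le t]+2Lr_0\,tE[R;R>t].$$
Divide by $E[R^2;R\le t]$ and use \eqref{T} to get $\tr(\A\D)\ge0$. As $\cC$ is the closure of its interior, $\D\in\cC^*$.

(1)$\Rightarrow$(2). Suppose that (2) fails. We first find a regularizing matrix $\bS$ on the boundary of $\cC^*$.

If $\cC\not\subset\cC_{cx}$, then by duality some positive definite matrix lies outside $\cC^*$. The identity matrix $\mathbf I$ lies in $\cC^*$. The segment joining the two contains a boundary point $\bS$ of $\cC^*$, and $\bS$ is positive definite.

If $\cC\subset\cC_{cx}$, the set $\{\A\in\cC:\tr\A=1\}$ is compact and convex. By Straszewicz's theorem it is the closed convex hull of its exposed points (Rockafellar (1970), Section 18). Since $\cC$ is not rank-one generated, some exposed point $\A_1$ has rank at least two. Let $\tr(\bS_0\,\cdot)$ attain its minimum $m$ over this set only at $\A_1$. Then $\bS=\bS_0-m\mathbf I$ is regularizing. It is a boundary point because $\bS-\varepsilon\mathbf I\notin\cC^*$ for $\varepsilon>0$.

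In either case, multiply $\bS$ by a small positive number so that $\Sig^x+\bS$ is positive definite. Every ball around $\bS$ contains a matrix $\D\notin\cC^*$, so Theorem \ref{open} contradicts (1).
\end{proof}

The cones $\cC_{cx}$ and $\cC_{cp}$ are rank-one generated. The other three are not, since they contain the indefinite matrix $\mathbf e_1\mathbf e_2'+\mathbf e_2\mathbf e_1'$. This gives the following corollary.

\begin{corollary}\label{three}
Under \eqref{stand}, the criterion \eqref{crit} characterizes $\le_{cx}$ and $\le_{cp}$ for every generator. It characterizes any one of $\le_{dcx}$, $\le_{ccx}$ and $\le_{cop}$ if and only if \eqref{T} holds.
\end{corollary}

We next find what replaces \eqref{crit} for Student and stable laws. Call $h$ \emph{$\nu$-homogeneous} if $h(t\x)=|t|^\nu h(\x)$ for all real $t$. The interpolation in the proof is the usual one for infinitely divisible laws; see Houdr\'e et al.\ (1998) and Bergenthum and R\"uschendorf (2007).

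\begin{theorem}\label{hom}
Assume \eqref{stand}, where $\phi$ is the Student or the stable generator of index $1<\nu<2$. Let $\cC$ be admissible. Then $\X\le_\cC\Y$ if and only if $\bmu^x=\bmu^y$ and
\begin{equation}\label{H}
E[h((\Sig^x)^{1/2}\U)]\le E[h((\Sig^y)^{1/2}\U)]
\end{equation}
for every $\nu$-homogeneous $h\in\cF_\cC$.
\end{theorem}

\begin{proof}
\emph{Necessity.} The function $h$ itself need not be integrable, so we lower its degree. With the notation \eqref{A0}, let
$$u(\x)=h(\x)+\varepsilon\sum_{\ba\in\mathcal A}|\ba'\x|^\nu,\qquad f(\x)=|\x|^{p-\nu}u(\x),\qquad1<p<\nu .$$
Since $|\ba'\x|^{\nu-2}\ge(\sqrt2|\x|)^{\nu-2}$, the distribution $\bH_u-\varepsilon\kappa|\x|^{\nu-2}\A_0$ takes values in $\cC$ for some $\kappa>0$. By Lemma \ref{cc}(i), $|\nabla u|\le C|\x|^{\nu-1}$ almost everywhere. The product rule shows that, away from the origin, $\bH_f-|\x|^{p-\nu}\bH_u$ is a function of norm at most $C'(\nu-p)|\x|^{p-2}$, with $C'$ independent of $p$. As $\A_0$ is interior to $\cC$, the Hessian $\bH_f$ takes values in $\cC$ away from the origin once $p$ is close to $\nu$. Cutting off a test function $\psi$ in a ball of radius $r$ around the origin changes $\int f\bH_\psi$ by $O(r^{n+p-2})$. Hence $f\in\cF_\cC$.

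Now $E[f(\X)]=E(R^p)E[f((\Sig^x)^{1/2}\U)]$ with $0<E(R^p)<\infty$, and similarly for $\Y$. So \eqref{H} holds for $f$. Let $p\uparrow\nu$ and then $\varepsilon\downarrow0$.

\emph{Sufficiency.} Let $f\in\cF_\cC$. As in Theorem \ref{open} we may assume \eqref{growth}. For both generators this condition is equivalent to
\begin{equation}\label{G}
\int_1^\infty N_f(r)r^{-1-\nu}\,dr<\infty .
\end{equation}
Condition \eqref{G} is preserved when $f$ is replaced by $f(w\,\cdot)$ with $w>0$. By Lemma \ref{mix} it is thus enough to treat the stable case. Put $N=N_f$ and replace $f$ by a mollification. Its derivatives of orders $0$, $1$ and $2$ are bounded by $CN(|\x|+1)$.

Define
$$h_\x(\mathbf z)=\int_0^\infty\{f(\x+r\mathbf z)+f(\x-r\mathbf z)-2f(\x)\}\frac{dr}{r^{1+\nu}},$$
and let $\mathcal L_{\Sig}f(\x)=\kappa_0E[h_\x(\Sig^{1/2}\U)]$. Here $\kappa_0=\kappa_0(n,\nu)>0$ is chosen so that $\mathcal L_{\Sig}$ multiplies $e^{i\mathbf t'\x}$ by $-(\mathbf t'\Sig\mathbf t)^{\nu/2}$. Take $\X$ and $\Y$ independent and set $\mathbf W_s=(1-s)^{1/\nu}\X+s^{1/\nu}\Y$. We claim that
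\begin{equation}\label{levy}
E[f(\Y)]-E[f(\X)]=\int_0^1E[(\mathcal L_{\Sig^y}f-\mathcal L_{\Sig^x}f)(\mathbf W_s)]\,ds .
\end{equation}
For the functions $e^{i\mathbf t'\x}$ this follows by differentiating the characteristic function of $\mathbf W_s$. Fourier inversion extends it to $C_c^\infty$. Apply it to $f(\x)\chi(\x/k)$, where $\chi\in C_c^\infty$ equals $1$ near the origin. Uniformly in $k\ge1$, the second differences that occur are bounded by
$$C\min(r^2,1)\{N(2|\x|+2)+N(Cr)\}.$$
Since $|\mathbf W_s|\le|\X|+|\Y|$, conditions \eqref{growth} and \eqref{G} allow us to let $k\to\infty$. This proves \eqref{levy}.

The integral defining $h_\x$ converges locally uniformly in $\mathbf z$. Hence $h_\x$ is a $\nu$-homogeneous member of $\cF_\cC$. By \eqref{H} the integrand in \eqref{levy} is nonnegative.
\end{proof}

We now solve \eqref{H} for $n=2$ and
\begin{equation}\label{exch}
\Sig^x=\sigma_x^2\begin{pmatrix}1&\rho_x\\\rho_x&1\end{pmatrix},\qquad
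\Sig^y=\sigma_y^2\begin{pmatrix}1&\rho_y\\\rho_y&1\end{pmatrix},
\end{equation}
where $\sigma_x,\sigma_y>0$. The orders $\le_{dcx}$ and $\le_{ccx}$ are invariant under positive rescaling of the coordinates, so this covers all pairs with proportional diagonals. For $1<\nu<2$, $0\le\lambda\le\nu-1$ and $|t|\le1$ put
\begin{gather*}
\beta=\frac{2-\nu}\nu,\qquad q(t)=\beta|t|^\nu+|t|^{\nu-1},\qquad g_\lambda(t)=\max\{\beta+t,\,-\lambda q(t)\},\\
p_\rho(t)=\frac{(1-\rho^2)^{(\nu+1)/2}}{(1-2\rho t+t^2)^{(\nu+2)/2}},\qquad b_\lambda(\rho)=\int_{-1}^1g_\lambda(t)p_\rho(t)\,dt .
\end{gather*}
The two ends of the family are $g_0(t)=(\beta+t)^+$ and $g_{\nu-1}(t)=\beta+t$; see Appendix 3.

A $\nu$-homogeneous function $h$ with $h(x_1,x_2)=h(x_2,x_1)$ is determined by its \emph{profile} $g(t)=h(1,t)$, $|t|\le1$. Let $\Sig$ have the form \eqref{exch} with parameters $\sigma$ and $\rho$. Integrating $h$ against the $N(\zero,\Sig)$ density, with $x_2=tx_1$, gives
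\begin{equation}\label{prof}
E[h(\Sig^{1/2}\U)]=\kappa_1\sigma^\nu\int_{-1}^1g(t)p_\rho(t)\,dt,
\end{equation}
where $\kappa_1>0$ depends only on $\nu$. We write $\langle g,w\rangle=\int_{-1}^1gw\,dt$.

The function with profile $\beta+t$ is, up to a negative factor and a rotation by $\pi/4$, the function
$$(|v|-|u|/(\nu-1))(|u|+|v|)^{\nu-1}$$
that Burkholder used for his sharp martingale inequalities; see Burkholder (1991). Part (ii) of the next lemma is a sign-change argument in the manner of Karlin and Novikoff (1963).

\begin{lemma}\label{cut}
Let $1<\nu<2$.

(i) For $0\le\lambda\le\nu-1$, the function with profile $g_\lambda$ is directionally convex.

(ii) Let $g$ be the profile of a componentwise convex function, and let $w$ be continuous on $[-1,1]$.
\begin{itemize}
\item[(A)] Suppose that $w\ge0$ and $\langle\beta+t,w\rangle\ge0$. If $\langle\beta-t,w\rangle\ge0$ or $g(1)\ge0$, then $\langle g,w\rangle\ge0$.
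\item[(B)] Suppose that $w\ge0$ to the left and $w\le0$ to the right of some $t_0\in[-1,1]$, and that $\langle1,w\rangle\ge0$. Then $\langle g,w\rangle\ge g(1)\langle\beta+t,w\rangle/(1+\beta)$.
\item[(C)] Suppose that $w<0$ to the left and $w>0$ to the right of some $t_0\in(-1,1)$. If $\langle g_\lambda,w\rangle\ge0$ for all $\lambda\in[0,\nu-1]$, with equality for some $\lambda>0$, then $\langle g,w\rangle\ge0$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}\; See Appendix 3.

\medskip
By part (i), \eqref{prof} and Corollary \ref{suff} with $R=1$, each $b_\lambda$ is increasing on $(-1,1)$. It is real analytic and positive at $0$. By \eqref{prof}, its limit at $-1$ is a positive multiple of $g_\lambda(-1)\le0$. Hence $b_\lambda$ is strictly increasing.

\begin{theorem}\label{plane}
Let $n=2$ and assume \eqref{stand} and \eqref{exch}, where $\phi$ is the Student or the stable generator of index $1<\nu<2$. Let $\bmu^x=\bmu^y$.

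(1) $\X\le_{dcx}\Y$ if and only if $\sigma_x\le\sigma_y$ and
\begin{equation}\label{plus}
\sigma_x^\nu b_\lambda(\rho_x)\le\sigma_y^\nu b_\lambda(\rho_y)\quad\text{for all }\lambda\in[0,\nu-1].
\end{equation}

(2) $\X\le_{ccx}\Y$ if and only if \eqref{plus} holds both for $(\rho_x,\rho_y)$ and for $(-\rho_x,-\rho_y)$.
\end{theorem}

\begin{proof}
For necessity apply Theorem \ref{hom} to $|x_1|^\nu$ and to the functions of Lemma \ref{cut}(i). In (2) use also their reflections under $x_2\mapsto-x_2$.

For sufficiency we verify \eqref{H}. By symmetrization we may assume that $h(x_1,x_2)=h(x_2,x_1)$. Let $g$ be its profile and put $w=\sigma_y^\nu p_{\rho_y}-\sigma_x^\nu p_{\rho_x}$. Then \eqref{plus} says that $\langle g_\lambda,w\rangle\ge0$, and we must show that $\langle g,w\rangle\ge0$.

The ratio $p_{\rho_y}/p_{\rho_x}$ is a constant times a positive power of $(1-\rho_xz)/(1-\rho_yz)$, where $z=2t/(1+t^2)$. So it is strictly increasing in $t$ if $\rho_x<\rho_y$, constant if $\rho_x=\rho_y$, and strictly decreasing otherwise. We shall also use
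\begin{equation}\label{g0}
\langle g_0,w\rangle=\int_{-\beta}^1\int_u^1w(t)\,dt\,du .
\end{equation}

(1) Here $g(1)\ge0$, because $h(t,t)=|t|^\nu g(1)$ is convex in $t$.

Suppose first that $\rho_y\le\rho_x$. Then $w$ has the sign pattern in (B). If $\langle1,w\rangle$ were negative, the inner integral in \eqref{g0} would be negative for all $u<1$, contrary to \eqref{plus}. So (B) applies and gives $\langle g,w\rangle\ge0$.

Suppose next that $\rho_x<\rho_y$. Raising $\rho_x$ increases the left side of \eqref{H}, by Corollary \ref{suff}. We may therefore replace $\rho_x$ by the largest number in $[\rho_x,\rho_y]$ for which \eqref{plus} still holds. If that number is $\rho_y$, the first case applies. Otherwise, by compactness, $\langle g_\lambda,w\rangle=0$ for some $\lambda$. Since $b_0$ is positive and strictly increasing and $\sigma_x\le\sigma_y$, we have $\langle g_0,w\rangle>0$. Thus $\lambda>0$, and $w$ is positive somewhere. If $w\ge0$ use (A), and otherwise use (C).

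(2) After a reflection we may assume that $\rho_x\le\rho_y$. The hypotheses include
\begin{equation}\label{cons}
\langle\beta-t,w\rangle\ge0\quad\text{and}\quad\langle g_\lambda,w\rangle\ge0\ \text{ for all }\lambda\in[0,\nu-1].
\end{equation}
Since $g_{\nu-1}(t)=\beta+t$, these imply $\langle1,w\rangle\ge0$. If $w\ge0$ use (A). Otherwise $w$ has the sign pattern in (C), and so does $w_s=w^+-sw^-$ for every $s>0$.

The numbers $s\ge0$ for which $w_s$ satisfies \eqref{cons} form a closed interval containing $1$. It is bounded, because $\langle1,w_s\rangle\ge0$ on it. As $\langle g,w_s\rangle$ is affine in $s$, it suffices to treat the endpoints. At $s=0$ use (A). At an endpoint $s>0$, one of the inequalities in \eqref{cons} is an equality. If it is the first, apply (B) to $g(-t)$ and $w_s(-t)$. If not, then $\langle g_\lambda,w_s\rangle=0$ for some $\lambda$. The sign pattern and $\langle1,w_s\rangle\ge0$ give $\int_u^1w_s>0$ for $-1<u<1$. By \eqref{g0} we have $\lambda>0$, and (C) applies.
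\end{proof}

\begin{remark}
We have not made \eqref{H} explicit for $n\ge3$, for diagonals that are not proportional, or for the copositive order.
\end{remark}

Table 1 summarizes Corollary \ref{three}. Its last column uses Corollary \ref{mom} below.

\begin{table}[ht]
\caption{Exact range of the criteria under \eqref{stand}, with $\bmu^x=\bmu^y$}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
Order & Criterion on $\Sig^y-\Sig^x$ & Valid for & Student laws\\
\hline
$\le_{cx}$ & positive semidefinite & all generators & $\nu>1$\\
$\le_{cp}$ & copositive & all generators & $\nu>1$\\
$\le_{dcx}$ & nonnegative entries & those with \eqref{T} & $\nu\ge2$\\
$\le_{ccx}$ & nonnegative diagonal matrix & those with \eqref{T} & $\nu\ge2$\\
$\le_{cop}$ & completely positive & those with \eqref{T} & $\nu\ge2$\\
\hline
\end{tabular}
\end{table}

\section{Applications and examples}

\subsection{Moment conditions}

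\begin{corollary}\label{mom}
Assume \eqref{stand}. If $E(R^p)<\infty$ for all $0<p<2$, then \eqref{crit} characterizes $\le_\cC$ for every admissible cone. For $\le_{dcx}$, $\le_{ccx}$ and $\le_{cop}$, no single moment of order $p<2$ is enough.
\end{corollary}

\begin{proof}
If \eqref{T} fails, the proof of Lemma \ref{tail} gives $K(t)\ge K(1)t^\eta$ for $t\ge1$. By \eqref{K}, $K(t)\le t^{2-p}E(R^p)$ for $1\le p\le2$. Hence $E(R^p)=\infty$ for $p>2-\eta$. This proves the first claim. For the second take a Student generator with $\max(p,1)<\nu<2$.
\end{proof}

\begin{example}[A generator with no moment above the first]
Let $r_k=(k!)^k$ and $P(R=r_k)=C/(k!\,r_k)$ for $k\ge2$. Then $E(R)<\infty$ and $E(R^p)=\infty$ for all $p>1$. At $t=r_k$ the ratio in \eqref{T} is at most $2/(k+1)$. So all the criteria in Table 1 are valid for this generator.
\end{example}

\begin{example}[Convex supermodular functions]
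The functions that are both convex and supermodular correspond to the admissible cone $\cC_{cx}\cap\cC_{dcx}$. Its rank-one members generate $\cC_{cp}$, and the two cones coincide if and only if $n\le4$ (Berman and Shaked-Monderer (2003)). Under \eqref{stand}, the criterion \eqref{crit} for this order is therefore valid for all generators when $n\le4$, and exactly for those satisfying \eqref{T} when $n\ge5$.
\end{example}

\subsection{Comparing a vector with its multiples}

A centered vector is smaller in convex order than any multiple $s\X$ with $s>1$. For the orders of Theorem \ref{plane} there is a sharp threshold. With $\gamma=\arccos\rho$, put
$$F(\nu,\rho)=(2-\nu+\nu\rho)\int_{(\gamma-\pi)/2}^{\gamma/2}\cos^\nu\theta\,d\theta+\sin\gamma\Big(\sin^\nu\frac\gamma2-\cos^\nu\frac\gamma2\Big).$$

\begin{theorem}\label{dil}
For $1<\nu<2$ there is a unique $\rho_\nu\in(0,1)$ with $F(\nu,-\rho_\nu)=0$. Let $\X$ be a centered bivariate Student or elliptical stable vector of index $\nu$ with $\rho=\sigma_{12}/\sqrt{\sigma_{11}\sigma_{22}}\in(-1,1)$, and let $s>1$. Then
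$$\X\le_{dcx}s\X\iff\rho\ge-\rho_\nu,\qquad\X\le_{ccx}s\X\iff|\rho|\le\rho_\nu .$$
Moreover $\rho_\nu\to1$ as $\nu\downarrow1$, and $\rho_\nu\sim(\frac12+\frac1\pi)(2-\nu)$ as $\nu\uparrow2$.
\end{theorem}

\begin{proof}
For $\Y=s\X$, condition \eqref{plus} says that $b_\lambda(\rho)\ge0$ for all $\lambda$. Since $g_\lambda\ge g_{\nu-1}$, this means $b_{\nu-1}(\rho)\ge0$. The function $b_{\nu-1}$ is strictly increasing, positive at $0$ and negative near $-1$. So it has a unique zero $-\rho_\nu$, and Theorem \ref{plane} gives both equivalences.

When $\sigma=1$, the vector $\Sig^{1/2}\U$ has the law of $(\cos\theta,\cos(\theta-\gamma))$ with $\theta$ uniform. The region $|x_2|\le x_1$ corresponds to $(\gamma-\pi)/2\le\theta\le\gamma/2$. The integral of $\beta x_1^\nu+x_1^{\nu-1}x_2$ over this interval is $F(\nu,\rho)/\nu$. By \eqref{prof}, $F(\nu,\cdot)$ is a positive multiple of $b_{\nu-1}$.

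Direct calculation gives $F(1,\rho)=2\cos(\gamma/2)>0$, so $\rho_\nu\to1$ as $\nu\downarrow1$. It also gives $F(2,\rho)=\pi\rho/2$ and $\partial_\nu F(2,0)=-(\pi/4+1/2)$. The implicit function theorem yields the last assertion.
\end{proof}

\begin{example}
Let $\nu=3/2$. The bound $\cos^{3/2}\theta\le\cos\theta$ gives
$$F(3/2,-1/2)\ge-\frac{1+\sqrt3}8+\frac{\sqrt3}2\big\{(3/4)^{3/4}-(1/4)^{3/4}\big\}>0 .$$
Thus $\rho_{3/2}>1/2$; numerically $\rho_{3/2}\approx0.55$. The centered Student vectors with $3/2$ degrees of freedom and
$$\Sig^x=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad\Sig^y=\begin{pmatrix}8&-4\\-4&8\end{pmatrix}$$
therefore satisfy $\X\le_{ccx}\Y$, and hence $\X\le_{cop}\Y$ and $\X\le_{dcx}\Y$, although $\sigma^y_{12}<\sigma^x_{12}$. With the same matrices and $\nu\ge2$, all three relations are false.
\end{example}

\section*{Appendix 1}

{\bf Proof of Lemma \ref{mix}.}
Let $a=\nu/2\in(1/2,1)$. For $\operatorname{Re}z\ge0$ we have $E(G^z)=\Gamma(a+z)/\Gamma(a)$ and $E(\xi^{-z})=\Gamma(1+z/a)/\Gamma(1+z)$. Malmst\'en's formula states that, for $b>0$,
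$$\frac{\Gamma(b+z)}{\Gamma(b)}=\exp\Big\{\frac{\Gamma'(b)}{\Gamma(b)}z+\int_0^\infty(e^{-zx}-1+zx)\frac{e^{-bx}}{1-e^{-x}}\,\frac{dx}x\Big\}.$$
Using it three times we find, for a real constant $m$,
$$\frac{E(G^z)}{E(\xi^{-z})}=\exp\Big\{mz+\int_0^\infty(e^{-zx}-1+zx)\,k(x)\frac{dx}x\Big\},$$
where
$$k(x)=\frac{e^{-ax}+e^{-x}}{1-e^{-x}}-\frac{e^{-ax}}{1-e^{-ax}}=\frac{e^{-x}-e^{-2ax}}{(1-e^{-x})(1-e^{-ax})}\ge0 .$$
Since $\int_0^\infty xk(x)\,dx<\infty$, the right side for imaginary $z$ is the characteristic function of an infinitely divisible variable $\log W$. Hence $\log G$ has the law of $\log W-\log\xi$. \qed

\section*{Appendix 2}

{\bf Proof of Lemma \ref{decay}.}
We first show that there is a constant $C_*$ with the following property. Let $g$ be continuous with $|g|\le\sqrt n$ on $Q_1$, and let its distributional Hessian in the open cube take values in $\{\A\in\cC:\tr(\bS\A)=0\}$. Then $g$ is smooth there, and $\|\bH_g\|\le C_*$ on $Q_{1/2}$.

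If $\bS$ is positive definite, $g$ is harmonic after a linear change of variables, and this is the usual interior estimate. In the other case, a mollification of $g$ has Hessian $\zeta(\x)\A$, where $\zeta$ is smooth and $\A=(a_{ij})$ is a fixed matrix of rank at least two. Symmetry of third derivatives gives $a_{ij}\partial_k\zeta=a_{ik}\partial_j\zeta$. If $\nabla\zeta\ne\zero$ at some point, all rows of $\A$ would be proportional to it. So $\zeta$ is constant. Hence $g$ is a polynomial of degree at most two, and the bound follows from the equivalence of norms on such polynomials.

Put $C_0=8n^{3/2}C_*+1$ and fix $\theta\in(0,1/4]$. Replacing $f$ by $f(r\,\cdot)/r$, we may take $r=1$. If no constant $C_\theta$ works, there are smooth $f_k\in\cF_\cC$ with
$$\Lambda_{f_k}(\theta)>C_0\theta\Lambda_{f_k}(1)+k\int_{Q_1}\tr(\bS\bH_{f_k})\,d\x .$$
Subtract affine functions and multiply by positive constants so that $f_k(\zero)=0$, $\nabla f_k(\zero)=\zero$ and $\Lambda_{f_k}(1)=1$. Then
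$$\Lambda_{f_k}(\theta)>C_0\theta,\qquad\int_{Q_1}\tr(\bS\bH_{f_k})\,d\x\le1/k,$$
and the integrand is nonnegative. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $Q_1$ to a function $g$ of the kind considered above.

Let $\ell$ be the first-order Taylor polynomial of $g$ at the origin. Then $N_{g-\ell}(2\theta)\le2nC_*\theta^2$. Lemma \ref{cc}(i), applied to $f_k-\ell$, gives along the subsequence
$$\limsup_k\Lambda_{f_k}(\theta)\le\frac{4\sqrt n}\theta N_{g-\ell}(2\theta)\le8n^{3/2}C_*\theta<C_0\theta .$$
This is a contradiction. \qed

\section*{Appendix 3}

{\bf Proof of Lemma \ref{cut}.}
We use the identities $\nu\beta=2-\nu$ and $1+\beta=2/\nu$. For $\beta\le\tau\le1$ let $\lambda(\tau)=(\tau-\beta)/q(\tau)$. Then $\lambda(\beta)=0$, $\lambda(1)=\nu-1$ and
$$q(\tau)^2\lambda'(\tau)=\tau^{\nu-2}\{\beta(\nu-1)(1-\tau^2)+(2-\nu+\nu\beta^2)\tau\}>0 .$$
So $g_{\lambda(\tau)}$ equals $-\lambda(\tau)q$ on $[-1,-\tau]$ and $\beta+t$ on $[-\tau,1]$. In particular $g_{\nu-1}(t)=\beta+t$.

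(i) Let $u=\max(|x_1|,|x_2|)$ and $v=\min(|x_1|,|x_2|)$. The function with profile $g_\lambda$ is $h=\max\{B,-\lambda P\}$, where
$$B=\beta u^\nu+u^{\nu-2}x_1x_2,\qquad P=\beta v^\nu+v^{\nu-1}u .$$
The function $B(1,t)$ equals $\beta+t$ for $|t|\le1$. For $|t|>1$ its second derivative is $(\nu-1)(2-\nu)|t|^{\nu-3}(|t|-\operatorname{sgn}t)\ge0$. Its first derivative is continuous at $t=1$, and at $t=-1$ it jumps up from $2\nu-3$ to $1$. Hence $B(1,\cdot)$ is convex.

The function $P(1,t)$ is even. It equals $q(t)$ on $(0,1]$ and $\beta+t$ on $[1,\infty)$. Since $q'(1)=1$ and $q''(t)=(\nu-1)(2-\nu)t^{\nu-3}(t-1)\le0$, it is concave on each half-line. So $\varphi=h(1,\cdot)$ is convex on each half-line. Near $t=0$ it equals $\beta+t$, so it is convex on $\R$. Also $h(0,t)=\beta|t|^\nu$. By homogeneity and symmetry, $h$ is componentwise convex.

On $\{x_1>0\}$ we have, in the sense of distributions,
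$$\partial_1\partial_2h=x_1^{\nu-2}\{(\nu-1)\varphi'(t)-t\varphi''(t)\},\qquad t=x_2/x_1 .$$
The kinks of $\varphi$ lie in $\{t<0\}$, so they contribute a nonnegative measure. Away from them, the mixed derivative is $(\nu-1)u^{\nu-2}$ where $h=B$. It is $\lambda(\nu-1)v^{\nu-2}$ where $h>B$, a region contained in $\{x_1x_2<0\}$. Thus $h$ is supermodular on $\{x_1\ge0\}$. Being even, it is supermodular on $\{x_1\le0\}$, and hence on $\R^2$.

(ii) Let $g$ be the profile of a componentwise convex $h$. Then $g(-t)$ is the profile of $h(x_1,-x_2)$, which is componentwise convex as well. For $t>0$ we have $h(1,t)=t^\nu h(1,1/t)$. So the two one-sided derivatives of $h(1,\cdot)$ at $1$ have average $\nu g(1)/2=g(1)/(1+\beta)$. Consequently the convex function
$$k(t)=h(1,t)-g(1)\frac{\beta+t}{1+\beta},\qquad t\in\R,$$
has its minimum value $0$ at $t=1$. This has three consequences.

\emph{(a) If $g(1)\ge0$, then $g\ge0$ on $[-\beta,1]$.} This is immediate from $k\ge0$.

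\emph{(b) In all cases $g\ge0$ on $[-\beta,\beta]$.} Indeed $g(-\beta)=k(-\beta)\ge0$, and $g(\beta)\ge0$ by reflection. Since $k$ is nonnegative and decreasing on $[-1,1]$, the ratio $g(t)/(\beta+t)$ is decreasing on $(-\beta,1]$. The claim follows.

\emph{(c) The ratio $g/q$ is increasing on $[-1,0)$.} For $0<t<1$ and $s=1/t$,
$$\frac{g(t)}{q(t)}=\frac{h(1,s)}{\beta+s}=\frac{g(1)}{1+\beta}+\frac{k(s)}{s-1}\cdot\frac{s-1}{s+\beta}.$$
Both factors in the last term are nonnegative and increasing in $s$. So $g/q$ is decreasing on $(0,1]$, and reflection gives the claim.

\emph{Proof of (A).} We may assume that $w\ne0$. The barycenter of $w(t)\,dt$ lies in $[-\beta,1]$, and it lies in $[-\beta,\beta]$ if $\langle\beta-t,w\rangle\ge0$. Apply Jensen's inequality together with (a) or (b).

\emph{Proof of (B).} Since $k$ is decreasing on $[-1,1]$, we have $(k-k(t_0))w\ge0$. Hence $\langle k,w\rangle\ge k(t_0)\langle1,w\rangle\ge0$, which is the assertion.

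\emph{Proof of (C).} Put $\Phi(\tau)=\langle g_{\lambda(\tau)},w\rangle$ and $J(\tau)=\int_{-1}^{-\tau}qw\,dt$. Then $\Phi'(\tau)=-\lambda'(\tau)J(\tau)$. By hypothesis $\Phi$ attains its minimum value $0$ at some $\tau_0\in(\beta,1]$. We have $J(\tau)<0$ whenever $-1<-\tau\le t_0$. So $\Phi$ is strictly increasing near $1$, and $\tau_0<1$. It follows that $J(\tau_0)=0$, and then that $t_0<-\tau_0$.

On $[-1,-\tau_0]$, fact (c) and the sign pattern of $w$ give
$$\int_{-1}^{-\tau_0}gw\,dt\ge\frac{g(t_0)}{q(t_0)}J(\tau_0)=0 .$$
On $[-\tau_0,1]$ the function $w$ is positive, and
$$\int_{-\tau_0}^1(\beta+t)w\,dt=\Phi(\tau_0)+\lambda(\tau_0)J(\tau_0)=0 .$$
So the restriction of $w(t)\,dt$ to this interval has barycenter $-\beta$. Jensen's inequality and (b) give $\int_{-\tau_0}^1gw\,dt\ge0$. Adding the two parts proves (C). \qed

\end{document}
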